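# Recovering Infinitely Many Nonparametric Classes in Dirichlet Mixtures of Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Dirichlet process mixture of graphical models has infinitely many latent classes, each Markov on the same graph. If the class densities are nonparametric, the model is not identifiable without further conditions, since every positive continuous density on a cube is a countable mixture of product densities. We introduce a non-cancellation condition on the classes, called *regularity*. It holds almost surely for a family of base laws that includes logistic Gaussian processes with Matérn clique potentials. Consider regular mixtures of positive continuous densities whose tails decay faster than every power, as they do under these Dirichlet processes. Among such mixtures, the observed density always determines the graph. It determines all the classes if and only if the graph has at least three cliques. Suppose further that the tails decay exponentially and that the classes satisfy $\beta$-Hölder bounds. With three or more cliques, each class can then be estimated from $m$ observations at the rate $m^{-\beta/(2\beta+\omega)}$, up to logarithms, where $\omega$ is the size of the largest clique. The posterior attains this rate when the truth is drawn from the prior.

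## Contents

1. Introduction
2. Notation and Setting
3. Dirichlet Mixtures and Regularity
4. Recovering the Classes
5. Applications

Appendix A: When the Conditions Fail

# 1. Introduction

A graphical model restricts the conditional independence structure of a distribution, but need not restrict its shape. Heinz (2008) set out to exploit this by carrying the hyper Markov laws of Dawid and Lauritzen (1993) over to the Dirichlet process. His main application is a mixture model. The population is divided into infinitely many latent classes, and the graph describes the dependence within a class. His example uses Gaussian classes, although the purpose of the construction is to avoid such assumptions.

Suppose that we remove the Gaussian assumption. The mixture itself need not be Markov, so the graph has meaning only through the classes. We must therefore ask whether the data determine them. Both kinds of flexibility work against us. A nonparametric class can be cut into two classes with the same graph, and infinitely many classes can imitate any positive continuous density, whatever graph they use.

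Earlier results limit one of these two freedoms. For finitely many nonparametric classes, three conditionally independent variables suffice under linear independence conditions (Hall and Zhou, 2003; Allman et al., 2009). The second of these papers rests on the theorem of Kruskal (1977), of which Bhaskara et al. (2014) give a robust form. Finite mixtures with dependence inside the classes have been studied for Markov chains (Hu and Shum, 2012) and for discrete graphical models (Anandkumar et al., 2012; Gordon et al., 2023; Alexandr et al., 2024). Aragam et al. (2020) treat finitely many nonparametric classes that are well separated. For infinitely many classes, the recovery results closest to ours use a known parametric kernel (Nguyen, 2013; see also arXiv:2612.13478).

We allow both freedoms at once, and also leave the graph unknown. We define *regular* mixtures by a condition that does not involve the weights. It holds almost surely under base laws that are sufficiently smooth and sufficiently random at small scales. Our main result is an inverse inequality. Take two regular mixtures, one of which is on a graph with at least three cliques. Suppose that their densities are uniformly within $\varepsilon$, and that the classes after the first $N$ have sup norms summing to at most $\varepsilon$. Then every class of that mixture with weight above $N^{O(1)}\varepsilon$ lies within $N^{O(1)}\varepsilon$ of a class of the other, and the graphs agree if there is such a class. For the Dirichlet process, $N$ is of order $\log(1/\varepsilon)$. Thus, recovering a class is only logarithmically harder than estimating the observed density. The cliques may overlap in any way, and the graph need not be decomposable.

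The requirement of three cliques is the counterpart of the classical requirement of three variables. The difficulty lies in letting the number of classes grow without bound. This calls for estimates that lose only a power of $N$, although the unknowns are functions on overlapping sets of variables. Three borrowed tools help: the sign-pattern bound of Warren (1968), a leave-one-out argument from matrix sampling (Cohen et al., 2015), and self-correction in the spirit of Blum et al. (1993).

Section 2 sets notation. Section 3 defines regularity and proves that it holds almost surely. Section 4 proves the inverse inequality and the identifiability theorem. Section 5 derives rates of estimation. Appendix A shows that none of the three conditions (three cliques, regularity, light tails) can be dropped.

# 2. Notation and Setting

Let $\mathcal G$ be an undirected graph on a set $V$ of $d$ vertices. A subset of $V$ is *complete* if its vertices are pairwise adjacent, and a *clique* is a maximal complete set. If $\mathcal G$ is not complete, let $U$ be the intersection of all its cliques. If $\mathcal G$ is complete, let $U=\emptyset$. Put $W=V\setminus U$. A *test set* is a complete set that is not contained in $U$. In particular, every clique is a test set.

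The sample space is $\mathcal X=[0,1]^V$ with Lebesgue measure. A positive continuous function $p$ is *Markov* on $\mathcal G$ if it is a product of positive continuous functions of $x_C$, one for each clique $C$. For densities, this agrees with the conditional independence definition by the Hammersley–Clifford theorem. Möbius inversion gives, for any $x,y\in\mathcal X$,

$$\log p(x)=\sum_{S\text{ complete}}\ \sum_{T\subseteq S}(-1)^{|S\setminus T|}\log p(x_T,y_{V\setminus T}).\tag{1}$$

**Definition 1** MIXTURE. *A mixture on $\mathcal G$ is a sequence of classes $f_k=w_kp_k$, $k\ge1$, where the $p_k$ are Markov densities on $\mathcal G$ and the weights $w_k>0$ sum to one. Its density is $f=\sum_k f_k$, and we also use $f$ to name the mixture. Its tail is*

$$\tau_N(f)=\sum_{k>N}\|f_k\|_\infty .$$

*The mixture is light-tailed if $\tau_N(f)=O(N^{-a})$ for every $a>0$.*

## 2.1. Grids

Let $A\subseteq V$ be nonempty. An *$A$-grid of side $s$* is a product $\Gamma=\prod_{v\in V}\Gamma_v$ of the following form. For $v\in A$,

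$$\Gamma_v=\{t_v+i/s: 0\le i<s\}\quad\text{for some } t_v\in[0,1/s].$$

For $v\notin A$, the set $\Gamma_v$ is a single point of $[0,1]$.

**Definition 2** ELEMENTARY FUNCTION. *Let $C$ be a nonempty set of vertices. A $C$-product on a grid is a function $\prod_{v\in C}h_v$, where each $h_v$ is a real function that does not depend on $x_v$. A function is $C$-elementary of order $n$ if it is a sum of at most $n$ determinants of matrices of $C$-products, each of size at most $n\times n$.*

A function of $x_D$ is a $C$-product whenever $C\not\subseteq D$. Products of $C$-products are $C$-products. Multiplying a $C$-elementary function by a $C$-product does not increase its order.

# 3. Dirichlet Mixtures and Regularity

Our condition says that the classes cannot be made to cancel by coefficients that are elementary. We put $f_0\equiv1$.

**Definition 3** REGULAR MIXTURE. *Let $c\ge7$ be an integer. A mixture is $c$-regular from scale $s_0$ if the following hold for every integer $s\ge s_0$, with $n=\lfloor s^{1/c}\rfloor$.*

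*(R1) $\max f_k\le s\min f_k$ for $1\le k\le n$.*

*(R2) Let $C$ be a test set and $\Gamma$ a $C$-grid of side $s$. If $r_0,\dots,r_n$ are $C$-elementary of order $n$ on $\Gamma$, then*

$$\max_{0\le k\le n}|r_kf_k|\le s^c\Big|\sum_{k=0}^n r_kf_k\Big|\tag{2}$$

*outside a fraction $1/n$ of $\Gamma$.*

*A mixture is regular if this holds for some $c$ and $s_0$.*

Increasing $c$ or $s_0$ weakens the condition, and changing the weights does not affect it. When $C$ is a single vertex, the coefficients are constants. Then (R2) is a quantitative form of the linear independence assumed by Allman et al. (2009). For larger $C$, it says that the interactions of the classes on $C$ cannot be cancelled using functions of fewer variables.

## 3.1. The Dirichlet Process as a Source of Regular Mixtures

Let $\Lambda$ be a law on Markov densities and let $\nu>0$. By Sethuraman (1994), a draw from $\mathrm{DP}(\nu\Lambda)$ has the form $\sum_kw_k\delta_{p_k}$. The $p_k$ are iid from $\Lambda$, and $w_k=\zeta_k\prod_{j<k}(1-\zeta_j)$ for independent $\mathrm{Beta}(1,\nu)$ variables $\zeta_j$. We call $f_k=w_kp_k$ a *Dirichlet mixture*. Write $\|\cdot\|_\beta$ for the Hölder norm of order $\beta>0$, taken to dominate the sup norm.

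**Definition 4** ADMISSIBLE BASE LAW. *The law $\Lambda$ is $\beta$-admissible if it is the law of $p=e^u/\int e^u$, where $e^u$ is Markov on $\mathcal G$ and:*

*(A1) $E\exp\|u\|_\beta<\infty$.*

*(A2) There is $a>0$ such that, for all large $s$, the following holds. If $C$ is a test set and $S$ is a nonempty subset of a $C$-grid of side $s$, then $(u(x))_{x\in S}$ has a joint density bounded by $s^{a|S|}$.*

**Example 1** Let $u=\sum_Du_D(x_D)$, summed over the cliques. The $u_D$ are independent centered stationary Gaussian fields with Matérn spectral densities $\sigma_D(\xi)=(1+|\xi|^2)^{-\beta'-|D|/2}$, where $\beta'>\beta$. Their paths are $\beta$-Hölder (van der Vaart and van Zanten, 2011), so Fernique's theorem gives (A1).

For (A2), choose a clique $D\supseteq C$. Exponentials with frequencies in $(\mathbb Z/s)^D$ are orthogonal on $Q=[-\pi s,\pi s]^D$. Hence

$$\operatorname{Var}\sum_{x\in S}\alpha_xu(x)\ \ge\ \int_Q\Big|\sum_{x\in S}\alpha_xe^{i\langle\xi,x_D\rangle}\Big|^2\sigma_D(\xi)\,d\xi\ \ge\ |Q|\,\big(\min_Q\sigma_D\big)\sum_{x\in S}\alpha_x^2 .$$

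The smallest eigenvalue of the covariance matrix is therefore at least a constant times $s^{-2\beta'}$, which gives (A2). Since $\sigma_D>0$, each $u_D$ has full support in the continuous functions. Thus $\Lambda$ has full support in the Markov densities.

**Theorem 5** ALMOST SURE REGULARITY. *Let $p_1,p_2,\dots$ be iid from a $\beta$-admissible law, and let $c\ge\max(7,a+2)$ be an integer. With probability one, the mixture $(w_kp_k)$ is $c$-regular from some scale, for all choices of weights at once. For Dirichlet process weights, there is almost surely a finite $B$ such that*

$$\tau_N(f)\le Be^{-N/B}\quad\text{and}\quad\|\log p_k\|_\beta\le B\log(k+1)\qquad\text{for all }N,k.\tag{3}$$

PROOF: By (A1) and the Borel–Cantelli lemma, almost surely

$$\max_{k\le n}\|u_k\|_\beta\le\log n\quad\text{for all large }n.\tag{4}$$

This gives (R1), since $n^2\le s$. It also gives the second part of (3), and $\|p_k\|_\infty\le k^2$ for large $k$. For the Dirichlet process, $N^{-1}\log\sum_{k>N}w_k\to-1/\nu$ by the strong law. The first part of (3) follows.

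It remains to prove (R2). Fix a test set $C$, and put $j=|C|$ and $\theta=s^{-c}$. Constants can be absorbed into the $r_k$, so we replace $f_k$ by $\psi_k=e^{u_k}$, with $\psi_0=1$. Under (4), every $\psi_k$ with $k\le n$ lies in $[1/n,n]$. We bound the probability that (4) holds and (R2) fails at a given large $s$.

*Rounding the coefficients.* At a grid point $x$ where some coefficient is nonzero, let $i$ be the first index maximizing $|r_i(x)|$. Let $\rho_k(x)$ be $r_k(x)/r_i(x)$, rounded down to a multiple of $\theta$. At the other points put $\rho_k(x)=0$. Identify all $C$-grids with $\{0,\dots,s-1\}^C$.

The values $r_k(x)$ are polynomials of degree at most $nj$ in the values of the factors $h_v$ from Definition 2. The number of these variables is at most

$$T=(n+1)\,n^3\,j\,s^{j-1}.$$

The array $\rho$ is determined by the signs of the polynomials $r_k(x)-h\theta\, r_i(x)$, over all $x,i,k$ and all integers $|h|\le1/\theta$. There are $s^{O(1)}$ such polynomials.

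Any $P$ real polynomials of degree at most $D$ in $T$ variables have at most $(50DP)^T$ sign vectors (Warren, 1968; Matoušek, 2002, Theorem 6.2.1). Put $q=\lceil s^j/n^2\rceil$. Since $n^7\le s$, we have $T=O(q/n)$. So for large $s$ there are at most $\exp\{O(q\log s/n)\}\le e^q$ possible arrays $\rho$.

*Rounding the grid.* Under (4), there is a deterministic family of $s^{O(1)}$ grids with the following property. Every $C$-grid can be moved to one in the family while changing each $\psi_k$, $k\le n$, by at most $\theta$ at each point.

Suppose that (2) fails at a point. Before rounding, the normalized sum has absolute value less than $n\theta$. After both roundings, at the corresponding point $x$ of the new grid,

$$\Big|\sum_{k=0}^n\rho_k(x)\psi_k(x)\Big|\le n\theta+(n+1)n\theta+(n+1)\theta\le3n^2\theta .\tag{5}$$

One of the $\rho_k(x)$ equals one. If it is $\rho_0(x)$, then (5) forces $|\rho_k(x)|\ge1/(2n^2)$ for some $k\ge1$. So there is such an index $k\ge1$ in all cases. Given $\rho$ and the other classes, (5) confines $\psi_k(x)$ to an interval of length $12n^4\theta$. As $\psi_k\ge1/n$, it confines $u_k(x)$ to an interval of length at most $12n^5\theta$.

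*The union bound.* If (2) fails at more than $s^j/n$ points, then a single index $k$ serves for a set $S$ of $q$ of them. Fix the grid, $\rho$, $k$ and $S$, and condition on the other classes. By (A2), the probability of this event is at most $(12n^5s^{a-c})^q$. There are at most $(en^2)^q$ choices of $S$. The total probability is at most

$$s^{O(1)}\big(12e^2n^7s^{a-c}\big)^q\le s^{O(1)}(12e^2/s)^q .$$

Since $q\ge s^{5/7}$, this is summable in $s$. The Borel–Cantelli lemma completes the proof. $\square$

# 4. Recovering the Classes

We compare two mixtures on one grid at a time. In Sections 4.1 and 4.2, $f$ and $g$ have finite tails and are $c$-regular from scale $s_0$ on the same graph, which has at least three cliques. We fix an integer $N$, put

$$n=N^{10},\qquad s=N^{10c}\ge s_0,$$

and fix a $W$-grid $\Gamma$ of side $s$.

The coordinates $x_U$ are constant on $\Gamma$. In these two sections, a clique therefore means a clique of the subgraph on $W$. There are still at least three, each is a test set, and no vertex belongs to all of them. For a test set $C\subseteq W$, the grid $\Gamma$ is a disjoint union of $C$-grids. Hence (R2) also holds on $\Gamma$, outside a fraction $1/n$.

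## 4.1. Separating One Class from a Sum

We will extend an inequality from a few sampled points to most points. The following lemma does this.

**Lemma 6** *Let $Y_0,\dots,Y_M$ be iid random vectors in $\mathbb R^J$. With probability at least $1-2J/(M+1)$,*

$$\langle\alpha,Y_0\rangle^2\le\sum_{i=1}^M\langle\alpha,Y_i\rangle^2\quad\text{for every }\alpha\in\mathbb R^J .$$

PROOF: Let $\Sigma=\sum_{i=0}^MY_iY_i^{\mathsf T}$ and $\lambda_i=Y_i^{\mathsf T}\Sigma^+Y_i$, where $\Sigma^+$ is the pseudoinverse. The $\lambda_i$ are nonnegative, identically distributed, and sum to at most $J$. So $\mathbb P(\lambda_0>1/2)\le2J/(M+1)$. By Cauchy–Schwarz, $\langle\alpha,Y_0\rangle^2\le\lambda_0\,\alpha^{\mathsf T}\Sigma\alpha$. This gives the claim when $\lambda_0\le1/2$. $\square$

The next lemma turns one approximate identity for a sum into an approximate identity for each term. It uses the regularity of only one side.

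**Lemma 7** SEPARATION. *Let $C$ be a clique and let $e_1,\dots,e_N$ be $C$-products. Let $g_1,\dots,g_L$, $L\le N$, be any positive Markov functions. Suppose that, for some $\eta>0$,*

$$\Big|\sum_{k\le N}e_kf_k-\sum_{l\le L}g_l\Big|\le\eta\tag{6}$$

*outside a fraction $\delta$ of $\Gamma$. Let $M\ge1$ satisfy $M+2N+1\le n$. Then for each $j\le N$ there are functions $A_l(x_C)$ such that*

$$\Big|e_jf_j-\sum_{l\le L}A_l\,g_l\Big|\le s^{c+1}\eta$$

*outside a fraction $M\delta+1/n+2(N+1)/(M+1)$ of $\Gamma$.*

PROOF: Write $x=(z,y)$ with $z=x_C$. Fix a value $y_0$, and put

$$\psi_k(z)=f_k(z,y_0),\quad\phi_l(z)=g_l(z,y_0),\quad\tilde f_k=e_kf_k/\psi_k,\quad\tilde g_l=g_l/\phi_l .$$

The factor belonging to $C$ cancels in these ratios, and every other clique omits a vertex of $C$. So $\tilde f_k$ and $\tilde g_l$ are $C$-products.

Draw $y_1,\dots,y_M$ independently and uniformly. Choose $t>0$ so small that $t^2\sum_l\phi_l(z)^2\le\eta^2$ for all $z$ in the grid. Define vectors in $\mathbb R^{M+L}$ by

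$$a_k(z)=\big(\tilde f_k(z,y_1),\dots,\tilde f_k(z,y_M),\,0\big),\qquad b_l(z)=\big(\tilde g_l(z,y_1),\dots,\tilde g_l(z,y_M),\,t\mathbf e_l\big),$$

where $\mathbf e_l$ is the $l$th unit vector of $\mathbb R^L$. The $b_l$ are linearly independent. Let $\mathbf b$ be the matrix with these columns, let $\Delta=\det(\mathbf b^{\mathsf T}\mathbf b)>0$, and let $P$ project onto their orthogonal complement. Put

$$\varrho=\sum_k\psi_ka_k-\sum_l\phi_lb_l .$$

By (6), $|\varrho(z)|\le\sqrt{M+1}\,\eta$ outside a set of $z$ of expected fraction at most $M\delta$.

The Schur complement formula gives

$$r_k:=\Delta\langle Pa_j,a_k\rangle=\det\big([a_j,\mathbf b]^{\mathsf T}[a_k,\mathbf b]\big)=\det\begin{pmatrix}I&-[a_k,\mathbf b]\\ [a_j,\mathbf b]^{\mathsf T}&0\end{pmatrix}.$$

The last matrix has size $M+2L+1\le n$, and its entries are $C$-products in $z$. We may therefore apply (R2) on the $C$-grid $y=y_0$. We have

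$$r_j=\Delta|Pa_j|^2,\qquad\sum_kr_k\psi_k=\Delta\langle Pa_j,\varrho\rangle .$$

Hence, outside a fraction $1/n$ of the values $z$,

$$\psi_j|Pa_j|\le s^c|\varrho| .$$

Write $\psi_jPa_j=\psi_ja_j-\sum_l\alpha_l(z)b_l$, and set $A_l=\alpha_l/\phi_l$. Then

$$R:=e_jf_j-\sum_lA_lg_l=\psi_j\tilde f_j-\sum_l\alpha_l\tilde g_l$$

satisfies $\sum_{i=1}^MR(z,y_i)^2\le s^{2c}|\varrho(z)|^2$ at those values of $z$.

For fixed $z$, the number $R(z,y)$ is a linear functional of $(\tilde f_j,\tilde g_1,\dots,\tilde g_L)(z,y)$. By Lemma 6, $R(z,y)^2\le\sum_iR(z,y_i)^2$ outside a set of $(z,y)$ of expected fraction at most $2(N+1)/(M+1)$. Some choice of $y_1,\dots,y_M$ makes the total exceptional fraction no larger than its expectation. Finally, $\sqrt{M+1}\le s$. $\square$

## 4.2. Matching the Classes on a Grid

Put

$$\eta=\eta(\Gamma)=\max_\Gamma|f-g|+\tau_N(f)+\tau_N(g).$$

Then $\big|\sum_{k\le N}f_k-\sum_{l\le N}g_l\big|\le\eta$ at every point of $\Gamma$.

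**Theorem 8** MATCHING ON A GRID. *There is $b_0=b_0(c,d)$ such that the following holds when $N$ is large enough in terms of $d$. If $k\le N$ and $\min f_k>s^{b_0}\eta$, then some $l\le N$ satisfies*

$$\max_\Gamma|f_k-g_l|\le s^{b_0}\eta .$$

PROOF: All class indices are at most $N$. Call a quantity *small* if its absolute value is at most $s^b\eta$, where $b$ depends only on $c$ and $d$ and may increase from line to line. A sum of $N$ small quantities is small. Constants in $O(\cdot)$ depend only on $d$.

*Step 1: An array that links the two mixtures.* Choose distinct cliques $C$, $D$ and $E$. Apply Lemma 7 to $f$ on $C$, with $e_k=1$, $\delta=0$ and $M=N^8$. We obtain functions $A_{kl}(x_C)$ such that, with $T_{kl}=A_{kl}g_l$,

$$f_k-\sum_lT_{kl}\ \text{ is small}\tag{7}$$

outside a fraction $O(N^{-7})$ for each $k$.

Summing over $k$ shows that $\sum_l\big(\sum_kA_{kl}-1\big)g_l$ is small outside a fraction $O(N^{-6})$. The coefficients are $D$-products. By (R2) for $g$ on $D$, outside a fraction $O(N^{-6})$,

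$$g_l-\sum_kT_{kl}\ \text{ is small for every }l.\tag{8}$$

Now fix $k$ and apply Lemma 7 to (7) with the roles reversed. The regular mixture is $g$, the clique is $D$, the coefficients are $A_{kl}$, and the other side is the single function $f_k$. With $M=N^4$, we obtain functions $B_{kl}(x_D)$ such that

$$T_{kl}-B_{kl}f_k\ \text{ is small}\tag{9}$$

outside a fraction $O(N^{-3})$ for each pair $(k,l)$.

Thus (7), (8) and (9) hold for all indices outside a fraction $O(1/N)$. In Steps 2 and 3 we use (R2) only $O(N^3)$ more times. Each use removes a fraction $N^{-10}$, so the exceptional fraction remains $O(1/N)$. Assertions in those steps hold outside such a set unless we say otherwise.

*Step 2: Each row and column has at most one entry that is not small.* Let $\ell_k(x_D)$ be the first $l$ maximizing $|B_{kl}|$. For $l\ne j$, put $\chi=1\{\ell_k=j\}$ and $\rho=\chi B_{kl}/B_{kj}$, with $\rho=0$ when $B_{kj}=0$. Then $|\rho|\le1$ and $\rho B_{kj}=\chi B_{kl}$. By (9),

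$$(\chi A_{kl})\,g_l-(\rho A_{kj})\,g_j=\chi T_{kl}-\rho T_{kj}\ \text{ is small}.$$

Each coefficient is a function of $x_C$ times a function of $x_D$, and so is an $E$-product. This is where the third clique is needed. By (R2) for $g$ on $E$, the term $\chi T_{kl}$ is small. Hence $T_{kl}$ is small unless $l=\ell_k$.

Similarly, let $\kappa_l(x_C)$ be the first $k$ maximizing $|A_{kl}|$. For $k\ne i$, put $\chi=1\{\kappa_l=i\}$ and $\rho=\chi A_{kl}/A_{il}$, with the same convention. Then $\chi T_{kl}=\rho T_{il}$, so by (9)

$$(\chi B_{kl})\,f_k-(\rho B_{il})\,f_i\ \text{ is small}.$$

By (R2) for $f$ on $E$, and (9) again, $T_{kl}$ is small unless $k=\kappa_l$.

Take $l=\ell_k$. By (7), $f_k-T_{kl}$ is small. If $\kappa_l\ne k$, then $f_k$ is small. If $\kappa_l=k$, then $g_l-T_{kl}$ is small by (8).

The clique $D$ was arbitrary. So there is a number $\xi=s^{b_1}\eta$, with $b_1=b_1(c,d)$, and for every clique $D$ there are labels $\ell^D_k(x_D)$, such that

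$$f_k\le\xi\quad\text{or}\quad|f_k-g_{\ell_k^D}|\le\xi\qquad\text{for all }k\text{ and }D.\tag{10}$$

The same holds with $f$ and $g$ exchanged.

*Step 3: The labels are constant at most points.* Call a class *large* if its minimum exceeds $4s^c\xi$. Let $f_k$ be large and let $D\ne D'$ be cliques. By (10),

$$\Big|\sum_l\big(1\{\ell_k^D=l\}-1\{\ell_k^{D'}=l\}\big)g_l\Big|\le2\xi .$$

Apply (R2) on a third clique. Where the two labels differ, we get $g_{\ell_k^D}\le2s^c\xi$, and so $f_k\le3s^c\xi$. This is impossible. Thus the vector $\ell^D=(\ell_k^D:f_k\text{ large})$ is the same for all $D$, outside a fraction $O(1/N)$.

Fix one clique $D_0$. Every vertex of $W$ is omitted by some clique. Therefore, resampling one coordinate of a uniform point of $\Gamma$ changes $\ell^{D_0}$ with probability $O(1/N)$. Resampling the coordinates in turn, we see that two independent points have the same vector with probability $1-O(1/N)$. So $\ell^{D_0}$ is constant outside a fraction $O(1/N)$.

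Repeat this with $f$ and $g$ exchanged. We obtain a set of pairs $(k,l)$ that covers every large class of either mixture. Every pair contains a large class. Outside a common fraction $\delta=O(1/N)$, all pairs satisfy

$$|f_k-g_l|\le\xi,\qquad f_k,\,g_l>3s^c\xi .\tag{11}$$

No class belongs to two pairs. For example, pairs $(k,l)$ and $(k',l)$ would give $|f_k-f_{k'}|\le2\xi$ at most points. Then (R2) would give $f_k\le2s^c\xi$ at most points, contrary to (11).

By (R1), unpaired classes are small everywhere. For a pair $(k,l)$, put $R_k=g_l/f_k$ and $\mu_k=\max f_k$. Summing over the pairs,

$$\sum_kf_k(R_k-1)\ \text{ is small at every point of }\Gamma.\tag{12}$$

Each $R_k$ is Markov. By (11) and (R1), it takes values in $[1/(2s^2),\,2s^2]$.

*Step 4: Removing the exceptional points.* Call a point *good* if $\mu_k|R_k-1|$ is small there for every paired $k$. We prove the following by induction on $|S|$, increasing the exponent in "small" at each stage.

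> For every complete $S\subseteq W$ and every value $x_S$, the point $(x_S,y)$ is good for all but a fraction $3^{|S|}\delta$ of the values $y$.

For $S=\emptyset$, this follows from (11) and (R1). Now let $v\in S$. Since $v\notin U$, it has a non-neighbor $w\in W$, and $w\notin S$.

Fix $x_S$ and draw $y$ and $x_v'$ uniformly. Let $x=(x_S,y)$, and let $x'$ be $x$ with $x_v$ replaced by $x_v'$. By induction, $x'$ is good except with probability $\delta'=3^{|S|-1}\delta$. The ratio

$$\rho_k=R_k(x)/R_k(x')$$

is at most $4s^4$. It does not depend on $y_w$, because no clique contains both $v$ and $w$. Moreover,

$$R_k(x)-1=\rho_k\big(R_k(x')-1\big)+(\rho_k-1).\tag{13}$$

By (12), the sum $\sum_k(\rho_k-1)f_k(x)$ is therefore small whenever $x'$ is good.

By Markov's inequality, except with probability $2\delta'$, at least half of the values of $y_w$ make $x'$ good when the other coordinates are held fixed. On this line the coefficients $\rho_k-1$ are constants. Apply (R2) with the test set $\{w\}$. It fails on at most a fraction $1/n<1/2$ of the line, so there is a point where (2) holds and the sum is small. By (R1), every $\mu_k|\rho_k-1|$ is small.

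If $x'$ is also good, then (13) shows that $x$ is good. The total probability of failure is at most $3\delta'$, which completes the induction.

Finally, take any $x\in\Gamma$. For $N$ large, $6^d\delta<1$. So there is $y\in\Gamma$ such that $(x_S,y_{V\setminus S})$ is good for every complete $S\subseteq W$. On the range of $R_k$, the quantities $|R_k-1|$ and $|\log R_k|$ agree within a factor $2s^2$. Applying (1) to $R_k$ on the subgraph $W$ shows that $\mu_k|\log R_k(x)|$ is small. Hence $f_k(x)-g_l(x)$ is small for every pair and every $x\in\Gamma$. $\square$

## 4.3. The Inverse Inequality and Identifiability

We now join the grids together, and no longer assume that the graphs are equal.

**Theorem 9** INVERSE INEQUALITY. *Let $f$ and $g$ be mixtures on graphs $\mathcal G$ and $\mathcal H$ with vertex set $V$, both $c$-regular from scale $s_0$. There are constants $b=b(c,d)$ and $N_0=N_0(c,d,s_0)$ with the following property. For $N\ge N_0$, put*

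$$\tau=\tau_N(f)+\tau_N(g),\qquad\varepsilon=\|f-g\|_\infty+\tau .$$

*(i) If $N^b\varepsilon<1$, then $\mathcal G=\mathcal H$.*

*(ii) If $\mathcal G$ has at least three cliques and $w_k>N^b\varepsilon$, then there is a class $g_l$ such that*

$$\|f_k-g_l\|\le N^b\big(\|f-g\|+\tau\big)$$

*in each of the norms $L^1$, $L^2$ and $L^\infty$.*

PROOF: Take $n$ and $s$ as before, and put $b=10c(b_0+c+d+3)$.

(i) Suppose that a clique $C$ of $\mathcal G$ is not complete in $\mathcal H$. On a $C$-grid, each $g_l$ is then a $C$-product. So $r_0=-\sum_{l\le N}g_l$ is $C$-elementary of order $n$. Apply (R2) with $r_1=\dots=r_N=1$ and the later coefficients zero. At some point, $\max_{1\le k\le N}f_k\le s^c\varepsilon$. By (R1), $w_k\le s^{c+1}\varepsilon$ for all $k\le N$. Therefore

$$1=\sum_kw_k\le Ns^{c+1}\varepsilon+\tau\le N^b\varepsilon,$$

a contradiction. Thus every edge of $\mathcal G$ is an edge of $\mathcal H$. The converse holds by symmetry.

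(ii) By (i), the graphs agree. Since $w_k>\tau$, we have $k\le N$. By (R1), $\min f_k>s^{b_0+c+2}\varepsilon$. Every $W$-grid has $\eta(\Gamma)\le\varepsilon$, so Theorem 8 applies to all of them.

These grids are parametrized by the connected set $[0,1]^U\times[0,1/s]^W$. For $l\le N$, let $F_l$ be the set of parameters for which

$$\max_\Gamma|f_k-g_l|\le s^{b_0}\varepsilon .$$

The $F_l$ are closed and cover the parameter set. They are also disjoint. Indeed, on a grid in both $F_l$ and $F_{l'}$ we would have $|g_l-g_{l'}|\le2s^{b_0}\varepsilon$. Then (R2) would give a point where $g_l\le2s^{b_0+c}\varepsilon$, and so $f_k\le3s^{b_0+c}\varepsilon$, which is too small.

By connectedness, one index $l$ serves for every grid. If $\Gamma(x)$ is a $W$-grid through $x$, then Theorem 8 gives

$$|f_k(x)-g_l(x)|\le s^{b_0}\Big(\sum_{x'\in\Gamma(x)}|f(x')-g(x')|+\tau\Big).$$

For almost every $x$, the sum consists of at most $s^d$ translates of $|f-g|$ modulo one. Translation preserves each norm, and the result follows. $\square$

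**Theorem 10** IDENTIFIABILITY. *Let $f$ be a regular, light-tailed mixture on $\mathcal G$.*

*(i) Every regular, light-tailed mixture with the same density has the same graph.*

*(ii) If $\mathcal G$ has at least three cliques, every such mixture also has the same classes, up to order.*

*(iii) If $\mathcal G$ has at most two cliques, there are uncountably many such mixtures with different sets of classes.*

PROOF: Let $g$ be another such mixture, and choose $c$ and $s_0$ to serve for both. In Theorem 9, $N^b\varepsilon\to0$ as $N\to\infty$. This proves (i).

For (ii), Theorem 9 shows that $\inf_l\|f_k-g_l\|_\infty=0$ for each $k$. Since $\|g_l\|_\infty\to0$, the infimum is attained. By symmetry, each $g_l$ is also some $f_k$. The classes of a regular mixture are distinct by (R2), so this correspondence is a bijection.

Part (iii) is proved in Appendix A. $\square$

By Theorem 5, these conclusions apply to almost every Dirichlet mixture with an admissible base law. The competing mixture need not come from the same prior.

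# 5. Applications

Exponential tails allow us to take $N$ logarithmic in the sample size. The factor $N^b$ then costs only a power of a logarithm.

Fix $\beta$ and $c$. Let $\mathscr R(B)$ be the set of mixtures that satisfy (3), are $c$-regular from scale $B$, and have a graph on $V$ with at least three cliques. For a mixture $f$ whose largest clique has $\omega$ vertices, put

$$\delta_m=m^{-\beta/(2\beta+\omega)} .$$

We say that a mixture $g$ *recovers* $f$ if it has the same graph and

$$\min_l\|f_k-g_l\|_1\le\delta_m(\log m)^{2b+3}\qquad\text{for every }k\text{ with }w_k\ge m^{-\kappa}.\tag{14}$$

Here $b$ is the constant of Theorem 9, and $\kappa=\kappa(\beta,d)>0$ is chosen in the proof below. The same bound then holds for the error in the weight $w_k$. After multiplication by $2/w_k$, it also bounds the $L^1$ error in the density $p_k$.

**Theorem 11** RATES OF RECOVERY. *Let $X_1,\dots,X_m$ be iid with density $f$, and let $m\to\infty$.*

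*(i) There is an estimator, depending on $\beta$, $c$ and $B$, that recovers $f$ with probability tending to one uniformly over $f\in\mathscr R(B)$.*

*(ii) Draw $\mathcal G$ from any prior on graphs with at least three cliques. Given $\mathcal G$, draw a Dirichlet mixture $f$ with a $\beta$-admissible base law. Take $c$ large enough for Theorem 5 on each graph. Then a draw from the posterior recovers $f$ with probability tending to one, under the joint law of the truth, the data and the draw.*

PROOF: Let $h$ denote Hellinger distance. We use the following result of Birgé (2006). For any finite set $\mathscr Q$ of densities, there is an estimator $\hat f\in\mathscr Q$ such that, for every $f$,

$$E\,h^2(f,\hat f)\le K\Big\{\min_{q\in\mathscr Q}h^2(f,q)+\frac{1+\log|\mathscr Q|}{m}\Big\},$$

where $K$ is universal.

Put $N=\lceil(\log m)^2\rceil$, so that the tails are at most $\delta_m^2$ for large $m$. First fix the graph. By (1) and (3), each $\log p_k$ with $k\le N$ is a sum of clique functions with Hölder norms $O(\log N)$. The entropy bound of Kolmogorov and Tikhomirov (1959) partitions these functions into cells of sup-norm diameter $\delta_m$. The logarithm of the number of cells is $O\big((\log N/\delta_m)^{\omega/\beta}\big)$.

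Also partition the range of each of the first $N$ weights into intervals of length $\delta_m^2/N$. Two mixtures in the same cell of the product partition satisfy

$$h^2(f,f')\le\sum_k\int\big(\sqrt{f_k}-\sqrt{f'_k}\big)^2=O(\delta_m^2).$$

Form $\mathscr Q$ by choosing one member of $\mathscr R(B)$ from each cell that contains one. Then $\log|\mathscr Q|\le m\delta_m^2(\log m)^3$ for large $m$. Birgé's estimator $\hat f_{\mathcal G}$ therefore satisfies

$$\|\hat f_{\mathcal G}-f\|_1\le\delta_m(\log m)^2\tag{15}$$

with probability tending to one, uniformly over the members of $\mathscr R(B)$ on $\mathcal G$. Using the union of the sets $\mathscr Q$ over all graphs gives an estimator $\hat f$ that satisfies (15) with $\omega$ replaced by $d$.

By (3), the densities in $\mathscr R(B)$ have bounded Hölder norms of order $\beta_1=\min(\beta,1)$. A difference of two of them has sup norm at most a constant times its $L^1$ norm raised to the power $\beta_1/(\beta_1+d)$. So there is $\kappa(\beta,d)>0$ such that both estimators are within $m^{-2\kappa}$ of $f$ in sup norm, with probability tending to one.

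By Theorem 9(i), the graph $\hat{\mathcal G}$ of $\hat f$ then equals $\mathcal G$. By Theorem 9(ii), $\hat f_{\hat{\mathcal G}}$ satisfies (14). This proves (i).

For (ii), we use the symmetry behind the consistency theorem of Doob (1949). If $g$ is a posterior draw, then $(g,X_1,\dots,X_m)$ has the same law as $(f,X_1,\dots,X_m)$, with the graph included in the parameter. By Theorem 5, the probability that both $f$ and $g$ lie in $\mathscr R(B)$ tends to one as $B\to\infty$, uniformly in $m$.

Fix $B$ and work on that event. Up to probability $o(1)$, the estimator $\hat f$ is close to both $f$ and $g$, so their graphs agree by Theorem 9(i). Up to probability $o(1)$, the estimator $\hat f_{\mathcal G}$ then satisfies (15) for both. Theorem 9(ii), applied to $f$ and $g$, gives (14). Let $m\to\infty$, and then $B\to\infty$. $\square$

The rate $\delta_m$ is the classical minimax rate for one $\beta$-Hölder density of $\omega$ variables that is observed directly. Here the class labels are hidden, the graph is unknown, and infinitely many other classes overlap the one of interest. Together these cost at most a logarithmic factor relative to that benchmark.

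Several limits should be kept in mind. Part (ii) averages over the prior, and does not assert posterior consistency at every fixed truth. Condition (A2) excludes parametric base laws. All classes share one graph. Finally, the exponent $b$ is large, and we make no claim about efficient computation.

# Appendix A: When the Conditions Fail

**At most two cliques.** We prove Theorem 10(iii). Suppose that the cliques are $C_1$ and $C_2$, and write $f_k=a_k(x_{C_1})\,b_k(x_{C_2})$. For small $t>0$, replace the first two classes by

$$g_1=(a_1+ta_2)\,b_1,\qquad g_2=a_2\,(b_2-tb_1).$$

These are positive and Markov, their sum is $f_1+f_2$, and $f_k/2\le g_k\le2f_k$ for $k=1,2$. The weight of $g_1$ increases strictly with $t$, so we obtain uncountably many different sets of classes. The tails $\tau_N$ with $N\ge2$ are unchanged, and (R1) holds for large $s$.

It remains to check (R2). A test set $C$ is not contained in $C_1\cap C_2$. If $C\not\subseteq C_2$, then $\gamma=tb_1/b_2$ is a $C$-product, and

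$$r_1g_1+r_2g_2=r_1f_1+r_2'f_2,\qquad r_2'=\gamma r_1+(1-\gamma)r_2 .$$

The new coefficient has at most twice the original order. Both $|r_1g_1|$ and $|r_2g_2|$ are at most $4\max(|r_1f_1|,|r_2'f_2|)$. If $C\not\subseteq C_1$, the same argument applies with the two classes exchanged and $\gamma=-ta_2/a_1$. Thus $c$-regularity of $f$ implies $(c+1)$-regularity of $g$ from some scale.

For a complete graph, take $a_k=f_k$ and $b_k=1$. Then $\gamma=t$ is constant, and the first case always applies. $\square$

**No regularity.** Choose a continuous function $\chi(x_v)$ with values in $(0,1)$. Replace $f_1$ by the two classes $\chi f_1$ and $(1-\chi)f_1$. The new mixture is light-tailed if the old one is, and has the same density and graph. So the classes are never determined among all light-tailed mixtures.

**No condition on the tail.** Take any graph, and let $p_1,p_2,\dots$ be iid from the base law of Example 1. We claim that, almost surely, *every* positive continuous density equals $\sum_kw_kp_k$ for some positive weights.

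Almost surely, every tail of the sequence $(p_k)$ is uniformly dense in the Markov densities, which include the positive continuous product densities. By Bernstein approximation, every positive continuous function is a uniform limit of sums of positive product functions.

Suppose that a positive continuous residual $R$ remains to be represented. We can find a finite positive combination of unused atoms that lies between $R/4$ and $3R/4$. We may include the first unused atom by giving it a sufficiently small coefficient. Subtract this combination and repeat. The residual tends uniformly to zero, and every atom receives a positive weight. This proves the claim.

All of these mixtures are regular, by Theorem 5. Regularity alone therefore determines neither the classes nor the graph. In a Dirichlet mixture, the rapid decay of the stick-breaking weights supplies the missing condition.
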